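# Discriminatory auction with quantity constraints: the surplus lost to Edgeworth competition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the surplus lost in mixed strategy equilibria of the discriminatory (pay-as-bid) auction under complete information. There are arbitrarily many asymmetric bidders, each with a flat demand up to a quantity constraint and a single bid. Every equilibrium attains at least $4/5$ of the maximum surplus. If some bidder who is served in an efficient allocation can absorb the whole supply, the exact guarantee is $1-(\sqrt2-1)^3e^{\sqrt2-1}\approx0.8925$. This condition cannot be dropped: we construct an equilibrium that falls below that ratio in a market where every bidder is constrained.

Keywords: capacity constraint, Bertrand-Edgeworth competition, pay-as-bid auction, price of anarchy

JEL Classification: C72; D43; D44

## 1 Introduction

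We study the efficiency of the discriminatory auction among quantity-constrained bidders. Yoon (2024) analyzes this environment under uniform pricing, where demand reduction misallocates the good. He observes that discriminatory pricing turns it into Bertrand-Edgeworth competition, and he leaves the case of asymmetric costs or more than two firms for future research. We ask how far the change of pricing rule can improve efficiency. Throughout, values and quantity constraints are common knowledge, demands are flat, and each bidder submits one bid.

We first consider markets in which some bidder who is served in an efficient allocation can absorb the whole supply. There the worst-case ratio of equilibrium surplus to maximum surplus is exactly $1-\gamma$, where
$$\gamma=(\sqrt2-1)^3e^{\sqrt2-1}\approx0.1075.$$
Selecting the best equilibrium does not improve this ratio.

We then show that every equilibrium of every market attains at least $4/5$ of the maximum surplus. The proof does not require a description of the equilibria. By contrast, Yoon's uniform price equilibrium may attain only about $3/4$. This happens with one unit of supply, quantity constraints $(1,1/2)$, and values $1$ and slightly above $1/2$, since the two bidders then split the supply equally. Discriminatory pricing is therefore strictly better in the worst case.

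Finally, we show that a little spare capacity among the smaller bidders can push the ratio below $1-\gamma$. The best guarantee for all markets thus lies in $[4/5,\,1-\gamma)$. We do not determine its exact value.

The closest results concern the price of anarchy, which is the reciprocal of the worst-case ratio. For discriminatory auctions with diminishing marginal values, de Keijzer et al. (2013) prove an upper bound of $e/(e-1)\approx1.582$, and Christodoulou et al. (2016) give a lower bound of $1.109$. In our model the price of anarchy lies between $1.12$ and $1.25$. The lower bound also holds when bidders submit schedules.

We borrow two ideas from work on single-item first-price auctions with private values. Hoy et al. (2018) take credit for the payoffs of inefficient winners. Hartline et al. (2014) and Jin and Lu (2023) construct inefficient equilibria by choosing bid distributions and then recovering values. Our extremal markets resemble Vickrey's (1961) auction with one known value, with a fringe of small bidders in place of the random opponent.

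Equilibria of capacity-constrained price competition have been characterized in special cases. See Osborne and Pitchik (1986), Deneckere and Kovenock (1996) and Fabra et al. (2006) for duopoly, and Hirata (2009) and De Francesco and Salvadori (2022) for oligopolies with equal costs. Caragiannis et al. (2025) bound equilibrium prices with many asymmetric sellers. Lemmas 1 and 2 adapt standard arguments from this literature.

Section 2 sets up the model and solves the case of an unconstrained bidder. Section 3 treats general markets, and Section 4 concludes. The lemmas are proved in the Appendix.

## 2 The case of an unconstrained bidder

A seller offers $m$ units to finitely many bidders. Bidder $i$ has marginal value $v_i>0$ for up to $q_i>0$ units. We assume $\sum_iq_i>m$ and, without loss of generality, $q_i\le m$. Bidder $i$ is *unconstrained* if $q_i=m$.

Each bidder submits one bid $b_i\ge0$. Demands are filled in decreasing order of bids, and each bidder pays her own bid per unit. Ties are resolved by an arbitrary, possibly random, priority order. An *equilibrium* is a mixed strategy Nash equilibrium. Let $W$ be the expected total value of the equilibrium allocation, $W^*$ the maximum total value, and $\pi_i$ bidder $i$'s equilibrium payoff.

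Fix an equilibrium, and let $p$ be the essential infimum of the lowest accepted bid. Define
$$A=\{i:v_i>p\},\qquad D=\sum_{i\in A}q_i-m.$$
Let $Q_i(b)$ be bidder $i$'s expected quantity if she bids $b$ and wins all ties.

**Lemma 1.** *If $D\le0$, then $W=W^*$. If $D>0$, then:*

*(i) Bidders outside $A$ bid at most $p$ and get nothing. Each $i\in A$ has $\pi_i>0$, bids at least $p$, and almost surely gets what she would get by winning all ties. Also, $(v_i-b)Q_i(b)\le\pi_i$ for all $b\ge p$.*

*(ii) Some $i\in A$, called the leader, has $\pi_i=(v_i-p)(q_i-D)$.*

Proof: See Appendix. *Q.E.D.*

Suppose $D>0$. Efficient allocations serve only members of $A$, so we discard the other bidders. We subtract $p$ from all values and bids. This reduces both $W$ and $W^*$ by $mp$, and so cannot raise $W/W^*$.

Label the leader $0$ and choose units so that $v_0=q_0=1$. Then $D<1\le m$. From now on, $j$ ranges over the other members of $A$. Let $F_i$ be the distribution function of $b_i$, and put
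$$F=F_0,\quad G=1-F,\quad u=1-D,\quad \Lambda=\ln\frac1u,$$
$$X(b)=\frac u{1-b},\qquad t(b)=1-X(b)=\frac{D-b}{1-b}.$$

Let $s_i=\pi_i/q_i$ and $r_i=v_i-s_i$. Bidder $i$ never bids above $r_i$. Adapting a term of Siegel (2009), we call $r_i$ her *reach*. The leader has $s_0=u$ and $r_0=D$.

The other bidders together demand $m-u<m$. Hence each of them is fully served whenever she outbids the leader, which gives
$$r_j\le D,\qquad s_j\ge(v_j-b)F(b)\quad\text{for all }b\ge0.\tag{1}$$
In particular, all bids lie in $[0,D]$.

Let $S(b)=\sum_jq_j\mathbf 1[b_j\le b]$ and $L(b)=\mathbb E(D-S(b))^+$. Then $Q_0=1-L$, so Lemma 1 gives
$$L(b)\ge t(b)\quad\text{on }[0,D].\tag{2}$$

Now suppose the leader is unconstrained, so that $m=1$ and $\sum_jq_j=D$. Number the other bidders so that $v_1\le\dots\le v_N$. Starting from $a_0=0$, define $a_j$ successively by
$$X(a_j)=X(a_{j-1})+q_j.$$
Then $a_N=D$. Put $v(b)=v_j$ on $(a_{j-1},a_j]$.

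**Lemma 2.** *If the leader is unconstrained, then $v_j>a_j$ for all $j$. The measure $\sum_jq_j\,dF_j$ equals $dX$, almost every bid $b$ in it is made by a bidder with value $v(b)$, and*
$$F(b)=\exp\Big(-\int_b^D\frac{db'}{v(b')-b'}\Big).\tag{3}$$
*Conversely, suppose $v_0=q_0=m=1$, $\sum_jq_j=D<1$, and $v_j>a_j$ for all $j$. Then (3), together with $q_j\,dF_j=dX$ on $[a_{j-1},a_j]$, defines an equilibrium.*

Proof: See Appendix. *Q.E.D.*

Write $\alpha=\sqrt2-1$, so that $\gamma=\alpha^3e^\alpha$ and $1-\alpha^2=2\alpha$.

**Proposition 1.** *If an unconstrained bidder is served in some efficient allocation, then every equilibrium has $W\ge(1-\gamma)W^*$. For every $\delta>0$, there is such a market in which an equilibrium exists and every equilibrium has $W<(1-\gamma+\delta)W^*$.*

Proof: *The guarantee.* We may assume $D>0$. The unconstrained bidder belongs to $A$. She must be the leader, because the members of $A$ other than the leader demand less than $m$ in total. By Lemma 2,
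$$W=1+\int_0^D(v-1)F\,dX,\qquad W^*=1+\int_0^D(v-1)^+dX.$$
Put $h=(v-b)/(1-b)>0$ and $\xi=\ln((1-b)/u)$. Then $X=e^{-\xi}$, $|dF/d\xi|=F/h$, and
$$(1-\gamma)W^*-W=e^{-\Lambda}\int_0^\Lambda I\,d\xi-\gamma,\qquad I=(1-h)^+F+(h-1)^+(G-\gamma).$$

Where $h\le1$, the inequality of arithmetic and geometric means gives
$$I\le\alpha^2+\frac{((F-\alpha^2)^+)^2}{4Fh}=\alpha^2+\frac{((F-\alpha^2)^+)^2}{4F^2}\Big|\frac{dF}{d\xi}\Big|.$$

Where $h>1$, the option of bidding $D$ gives $(v-b)F\ge v-D$, that is, $G\le t/h$. Therefore
$$I\le(h-1)(t/h-\gamma)\le\big((\sqrt t-\sqrt\gamma)^+\big)^2\le\frac{\gamma}{1-t}=\gamma e^\xi.$$
With $x=\sqrt{1-t}$, the last inequality reduces to $x^2(1-x)\le\gamma(1+x)$. This follows from $\gamma>1/10$, using $x^2(1-x)\le x/4$ for $x\le2/3$ and $x^2(1-x)\le4/27$ otherwise.

Let $\Lambda^*=\ln(\alpha^2/\gamma)>0$. Direct integration gives
$$\int_{\alpha^2}^1\frac{(F-\alpha^2)^2}{4F^2}\,dF=\alpha^2(1-\Lambda^*),\qquad\int_0^\infty(\alpha^2-\gamma e^\xi)^+d\xi=\gamma-\alpha^2(1-\Lambda^*).$$
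Consequently,
$$\int_0^\Lambda I\,d\xi\le\alpha^2(1-\Lambda^*)+\int_0^\Lambda\max\{\alpha^2,\gamma e^\xi\}\,d\xi\le\gamma e^\Lambda,$$
which proves the guarantee.

*Tightness.* Take $u=\alpha e^\alpha$ and $D=1-u$. Define $w(b)$ on $[0,D]$ through a parameter $\phi\in[\alpha^2,1]$:
$$\ln\frac1{1-b}=\frac12\Big(\ln\frac\phi{\alpha^2}+\frac{\alpha^2}\phi-1\Big),\qquad w=b+\frac{1-b}2\Big(1-\frac{\alpha^2}\phi\Big).$$
Since $1-w=(1-b)(1+\alpha^2/\phi)/2$, the function $w$ is increasing and less than $1$. Near zero, $b$ is of order $(\phi-\alpha^2)^2$. Hence $w-b$ is bounded above and below by positive multiples of $\sqrt b$, and $w'=O(b^{-1/2})$.

Let $Z=(w-b)^2X'=\frac u4(1-\alpha^2/\phi)^2$. Using $d\phi/db=\phi/(w-b)$, we obtain
$$Z'+\frac Z{w-b}=(1-w)X',\qquad Z(0)=0,\qquad Z(D)=\gamma.$$
For $F$ as in (3), it follows that
$$(FZ)'=\Big[1-v+\frac{(v-w)^2}{v-b}\Big]FX'.$$
Integrating,
$$\int_0^D(1-v)F\,dX=\gamma-\int_0^D\frac{(v-w)^2}{v-b}F\,dX.\tag{4}$$

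Let $\mathcal M_N$ be the market with $v_0=q_0=m=1$ and $N$ other bidders given by
$$\Delta=D/N,\qquad a_j=j\Delta,\qquad q_j=X(a_j)-X(a_{j-1}),\qquad v_j=w(a_j).$$
Lemma 2 provides an equilibrium. Here $W^*=1$, and the left side of (4) is $W^*-W$. The fraction on the right of (4) is $O(\sqrt\Delta)$ for $b\le\Delta$ and $O(\Delta^2b^{-3/2})$ for $b>\Delta$. Thus
$$W^*-W=\gamma-O(\Delta^{3/2}).\tag{5}$$

It remains to consider other equilibria of $\mathcal M_N$. Bidder $0$ can always secure $u$ by bidding zero. Suppose $p>0$, and let $j\ge0$ be the number of other bidders with value at most $p$. Then $a_j<p$. Bidder $0$ earns at most $(1-p)^+X(a_j)<u$, by Lemma 1(ii) if $j<N$ and trivially if $j=N$. This is impossible. Hence $p=0$, and Lemma 2 shows that all equilibria have the same surplus. *Q.E.D.*

**Example 1.** Yoon (2024) illustrates Edgeworth cycles with two units, values $(7,5)$ and quantity constraints $(2,1)$. After normalization, $D=1/2$ and $v\equiv5/7$. The fraction of surplus lost in equilibrium is $\frac38\ln\frac53-\frac3{28}\approx0.084$.

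## 3 The main result

When the leader is constrained, the other bidders may ration one another. Lemma 2 then no longer applies.

### 3.1 A guarantee for all markets

The argument rests on (1) and (2). Inequality (2) forces much of the other bidders' demand to have a high reach. Inequality (1) then says that these bidders earn large payoffs if the leader often bids low. We show that these payoffs offset most of the lost revenue.

Assume $D>0$, keep the normalization of Section 2, and put $c=1/5$. Let $K(b)=\mathbb E(S(b)-D)^+$. The quantity sold at bids not exceeding $b$ is $(S(b)+\mathbf 1[b_0\le b]-D)^+$. By independence, its expectation is $F(1-L)+K$, which is at most $FX+K$ by (2). Revenue is therefore at least
$$mD-\int_0^D(FX+K)\,db.$$

Let $(x_i)$ be an efficient allocation, and put $\omega_i=D-r_i+cv_i$. We have $W^*=\sum_ix_i(r_i+s_i)$, while $W$ is revenue plus $\sum_iq_is_i$. Hence
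$$(1-c)W^*-W\le\int_0^D(FX+K)\,db-\sum_i\big[x_i\omega_i+(q_i-x_i)s_i\big].\tag{6}$$

Choose $z_j\in[q_j-x_j,\,q_j]$ with $\sum_jz_j=D$. This is possible because $\sum_j(q_j-x_j)=D-(1-x_0)$ and $\sum_jq_j\ge D$. The increments $z_j-(q_j-x_j)$ add up to $1-x_0$.

The leader's term in (6) is $c+(1-x_0)(u-c)$. So the sum in (6) equals
$$c+\sum_j\big[(q_j-x_j)s_j+(z_j-q_j+x_j)(\omega_j+u-c)+(q_j-z_j)\omega_j\big].$$
Observe that $\omega_j+u-c=(1-c)(1-r_j)+cs_j\ge(1-c)u+cs_j$. With
$$\tilde s_j=\min\{s_j,\ (1-c)u+cs_j\},$$
we conclude that
$$(1-c)W^*-W\le\Big[\int_0^DFX\,db-\sum_jz_j\tilde s_j\Big]+\Big[\int_0^DK\,db-\sum_j(q_j-z_j)\omega_j\Big]-c.\tag{7}$$
The first bracket accounts for the leader's low bids. The second accounts for competition among the other bidders.

**Lemma 3.** *The first bracket in (7) is at most $1/6$.*

Proof: See Appendix. *Q.E.D.*

**Lemma 4.** *The second bracket in (7) is at most $1/30$.*

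Proof: See Appendix. *Q.E.D.*

**Proposition 2.** *For any number of bidders, any values and any quantity constraints, every equilibrium has $W\ge\frac45W^*$.*

Proof: If $D\le0$, apply Lemma 1. Otherwise, the right side of (7) is at most $\frac16+\frac1{30}-\frac15=0$. *Q.E.D.*

### 3.2 Spare capacity can lower efficiency

One might expect the worst market to have an unconstrained leader. This is not so.

**Proposition 3.** *There is a market with $q_i<m$ for all $i$ that has an equilibrium with $W<(1-\gamma)W^*$.*

Proof: We modify $\mathcal M_N$ for large $N$. Put
$$a=D-\Delta,\quad\tau=t(a),\quad\bar w=w(D),\quad\mu=\bar w-D=\alpha u,\quad\epsilon=\Delta^{1/3}.$$
Replace bidder $N$, whose quantity is $\tau$, by two bidders $j$ and $k$ with $v_j=\bar w$ and $v_k=\bar w+\epsilon$. We will choose $q_j+q_k=\tau+\sigma$ and $m=1+\sigma$ for some $\sigma>0$, so that $D$ is unchanged.

*Step 1: Strategies.* For $b\in[a,D]$, put $y=(D-b)/\Delta$ and
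$$P_k=\frac{D-b}{v_k-b},\qquad P_j=\frac{D-b-\epsilon\Delta/(v_k-a)}{v_j-b},\qquad\kappa=\frac{9\epsilon}{4\mu\tau}.$$
Both $(v_k-b)(1-P_k)$ and $(v_j-b)(1-P_j)$ are constant in $b$. Define
$$R=\frac{P_j}{P_k}=\Big(1-\frac{\epsilon}{(\mu+\epsilon+\epsilon^3)y}\Big)\Big(1+\frac\epsilon{\mu+\epsilon^3y}\Big),$$
$$M=1-\kappa(\tau-t)=1-\frac{9\epsilon}{4\mu}\Big(1-\frac{y(u+\epsilon^3)}{u+\epsilon^3y}\Big).$$
Both equal $1$ at $b=a$. For $y\in[1/4,1]$, put
$$U=\frac{1-\sqrt{MR}}\kappa,\qquad V=\frac{1-\sqrt{M/R}}\kappa.$$
The functions $U/\tau$ and $V/\tau$ extend smoothly in $(y,\epsilon)$ to $\epsilon=0$, where they equal
$$\frac{1-y}2\Big(1+\frac4{9y}\Big)\quad\text{and}\quad\frac{1-y}2\Big(1-\frac4{9y}\Big).$$
The second limit has a negative second derivative and attains its maximum $1/18$ at $y=2/3$. So for small $\epsilon$, both $U$ and $V$ increase in $b$ from zero until the point $b^*$ that maximizes $V$. Set
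$$q_j=V(b^*),\qquad q_k=\frac{\tau-q_j}{1-\kappa q_j},\qquad\sigma=\kappa q_jq_k.$$
Then $q_j+q_k=\tau+\sigma$, $q_j/\tau\to1/18$, and $q_k/\tau\to17/18$.

On $[b^*,D]$, redefine $V=q_j$ and determine $U$ from $(1-\kappa U)(1-\kappa V)=M$. Then $U$ increases to $q_k$, and
$$U+V-\kappa UV=\tau-t\quad\text{on }[a,D].\tag{8}$$
On $[a,D]$, let
$$F_k=U/q_k,\qquad F_j=V/q_j,\qquad G=\frac{P_k}{1-\kappa V}.$$
The function $G$ decreases to zero, since $d\ln G/dy=1/y+O(\epsilon)$.

Below $a$, the leader and bidders $1,\dots,N-1$ use the strategies of Lemma 2, computed with $v(b)=v_k$ on $(a,D]$. The two parts of $F$ agree at $a$.

*Step 2: Incentives.* On $[a,D]$ we have $L=\tau-U-V+\sigma F_jF_k=t$ by (8). Also $L=t$ below $a$. So the leader earns $u$ throughout $[0,D]$. Nobody gains by bidding above $D$.

Any other bidder $i$ who bids $b\le a$ earns $(v_i-b)F(b)$ per unit if she wins ties. For $j$ and $k$, this is maximized at $a$. For $i<N$, it is maximized on $[a_{i-1},a_i]$.

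At $b\in[a,D]$, bidder $k$ loses an expected fraction $G(1-\kappa V)=P_k$ of her demand, so she is indifferent.

Bidder $j$ loses the fraction $G(1-\kappa U)=P_kM/(1-\kappa V)^2$. This equals $P_j$ up to $b^*$. Beyond $b^*$ it is at least $P_j$. For $y\ge1/4$ this follows from the choice of $b^*$, and for $y<1/4$ it follows from
$$R\le1-3\epsilon/\mu+O(\epsilon^2)\le M.$$

A bidder $i<N$ has $q_i\ge u\Delta>q_j>\sigma$ for large $N$, because $\tau\le\Delta/u$ and $u^2>1/18$. At $b\in[a,D]$ she loses the fraction
$$G(1-\sigma F_jF_k/q_i)\ge G(1-\kappa U)\ge P_j.$$
Since $v_i\le v_j$, her payoff per unit is at most
$$(v_i-b)^+F(a)\,\frac{v_j-a}{v_j-b}\le(v_i-a)^+F(a).$$
Thus the strategies form an equilibrium.

*Step 3: Surplus.* We have $W^*=1+\sigma v_k$. The leader's expected shortfall is $\mathbb E\,t(b_0)=\int_0^DF\,dX$. Hence $j$ and $k$ together receive $\sigma+\int_a^DF\,dX$, of which $j$ receives $q_j(1-O(\Delta))$. It follows that
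$$W^*-W=\int_0^D(1-v)F\,dX+\epsilon q_j(1-O(\Delta)).$$

Our $F$ differs from (3) only on $[a,D]$, and there by $O(\epsilon\Delta)$. By (4) and the estimate behind (5), the integral is
$$\gamma+O(\Delta^{3/2}+\epsilon^2\Delta)=\gamma+o(\epsilon q_j).$$
Finally, $\gamma/\mu=\alpha$ gives $\gamma\sigma=(\frac{17}8\alpha+o(1))\epsilon q_j$. Since $v_k<1$ and $\frac{17}8\alpha<1$,
$$(1-\gamma)W^*-W\ge\epsilon q_j\big(1-\tfrac{17}8\alpha-o(1)\big)>0$$
for large $N$. *Q.E.D.*

### 3.3 Extensions

All three propositions apply to sellers who compete for an inelastic demand under a price cap $\bar p$. A seller with marginal cost $c_i<\bar p$ who posts price $p_i$ corresponds to a bidder with value $\bar p-c_i$ and bid $\bar p-p_i$. Surplus is then $m\bar p$ less the cost of production.

The equilibria in the converse part of Lemma 2 survive when bidders may submit nonincreasing bid schedules. Each unit of bidder $j$ competes only with the leader's bid, so a schedule does not help her.

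Now consider a schedule of the leader, which we may take to be bounded by $D$. Her units in the block $(X(a_{j-1}),X(a_j)]$ must outbid $j$. Take the last block containing a bid above $a_{j-1}$; if there is none, she earns at most $u$. For each unit in that block, let $b$ be the larger of its bid and $a_{j-1}$. All units before the block carry bids of at least $b$. So her payoff is at most the average over the block of
$$(1-b)\big[X(a_{j-1})+q_jF_j(b)\big]\le u.$$
Hence the price of anarchy with schedules is also at least $1/(1-\gamma)>1.12$ under complete information.

## 4 Conclusion

With flat demands, single bids and complete information, Edgeworth competition loses at most one fifth of the surplus, however many and however different the bidders are. When an efficiently served bidder can absorb the supply, the worst-case loss is exactly $\gamma\approx10.75\%$. Without that condition it is strictly larger.

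The exact guarantee for general markets remains open. Proposition 3 shows that determining it will require an account of how the smaller bidders ration one another.

## Appendix

**Proof of Lemma 1:** Any bid above $p$ wins a positive expected quantity. Hence members of $A$ have positive payoffs and bid at least $p$. The other bidders bid at most $p$, and those with values below $p$ win nothing.

If $D\le0$, each $i\in A$ secures $q_i$ units by bidding just above $p$. Since she never pays less than $p$, she must get $q_i$ units almost surely. The remaining units go to bidders with value $p$, which is efficient.

Let $D>0$. Bidding just above $b$ shows that $(v_i-b)Q_i(b)\le\pi_i$. Almost every bid of $i\in A$ is below $v_i$ and earns $\pi_i$. So she almost surely gets what she would get by winning all ties. These quantities add up to at least $m$, leaving nothing for bidders outside $A$. This proves (i).

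Suppose two or more members of $A$ have an atom at $p$. On the event that they all bid $p$, the supply left for them is positive, because their payoffs are positive. It is also less than their total demand, because $D>0$. They cannot then all get what they would get by winning the tie, which contradicts (i).

So at most one member has an atom at $p$. Let $i$ be that member if there is one, and otherwise any member whose support begins at $p$. The right continuity of $Q_i$ gives
$$0<\pi_i=(v_i-p)Q_i(p)=(v_i-p)(q_i-D)^+.$$
*Q.E.D.*

**Proof of Lemma 2:** Put $H=\sum_jq_jF_j$. Then $Q_0=u+H$ and $Q_j=q_jF$. By Lemma 1(i), $F$ and $H$ have no common atom.

If one of them had an atom at $b>0$, the opposing bidders would avoid an interval just below $b$. The owner of the atom would then gain by bidding less. So both functions are continuous on $[0,D]$.

If one of them is constant on an interval, then so is the other, since nobody pays more for the same quantity. Let $[a,b]$ be a maximal such interval. If $b$ is in some bidder's support, she gains by bidding just above $a$. Otherwise all bids are at most $a<D$, and the leader can earn more than $u$.

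Hence $F$ and $H$ are strictly increasing. The leader's indifference then gives $u+H=X$.

Suppose $b$ is optimal for $j$ and $b'$ is optimal for $k$. Adding their incentive constraints gives $(v_j-v_k)(F(b)-F(b'))\ge0$, so bids are sorted by value. On the interval occupied by value $v_j$, the function $(v_j-b)F(b)$ is a positive constant. With $F(D)=1$, this gives $v_j>a_j$ and (3).

Conversely, under the stated strategies the leader earns $u$ throughout $[0,D]$. The derivative of $(v_j-b)F(b)$ has the sign of $v_j-v(b)$, so $j$'s interval is optimal for her. *Q.E.D.*

**Proof of Lemma 3:** Put $\beta(\xi)=1-ue^\xi$. Then $t(\beta(\xi))=1-e^{-\xi}$ and
$$\int_0^DFX\,db=u\int_0^\Lambda F(\beta(\xi))\,d\xi.$$
Lay intervals of lengths $z_j$ along $[0,D]$ in decreasing order of reach. Let $j(\eta)$ be the bidder at the point $1-e^{-\eta}$. Then
$$\sum_jz_j\tilde s_j=\int_0^\Lambda\tilde s_{j(\eta)}e^{-\eta}\,d\eta.$$
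Bidder $j(\eta)$ and all later bidders bid at most $r_{j(\eta)}$, so $L(r_{j(\eta)})\le1-e^{-\eta}$. By (2), this implies $r_{j(\eta)}\ge\beta(\eta)$.

We now assign a deviation to each position $\eta$. Put
$$\lambda=\min\{\Lambda,3/2\},\qquad\theta_0=\min\{\sqrt{4\lambda/5},\,0.72\}.$$
For $y\in(0,1)$, let
$$\rho=\sqrt{1-y^2},\qquad\xi=\lambda y,\qquad\eta=\lambda(1-\rho),\qquad\theta=\theta_0y.$$
Thus $\eta<\xi$ and $d\eta/d\xi=y/\rho$.

Take $j=j(\eta)$, and evaluate $F$ and $G$ at $b=\beta(\xi)$. We have $r_j-b\ge ue^\eta(\xi-\eta)>0$. By (1), $s_jG\ge(r_j-b)F$, and in particular $G>0$. Moreover,
$$(\xi-\eta)\frac y\rho=\frac{2\lambda y^2}{1+y+\rho}\ge\frac{2\lambda y^2}{1+\sqrt2}\ge\theta^2.$$
Therefore $s_je^{-\eta}y/\rho\ge u\theta^2F/G$.

Next, $\rho\le e^{-(1-\rho)}$, $1-\rho\le y$ and $(\lambda-1)^+\le\theta_0^2$. These give
$$e^{-\eta}\frac y\rho\ge ye^{-(\lambda-1)(1-\rho)}\ge y-\theta^2.$$
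Combining the two estimates,
$$\frac{\tilde s_je^{-\eta}}u\,\frac{d\eta}{d\xi}\ge\min\Big\{\theta^2\frac FG,\ \ (1-c)(y-\theta^2)+c\,\theta^2\frac FG\Big\}.$$

For any $a\ge0$, we have $F-a^2F/G=1+a^2-G-a^2/G\le(1-a)^2$. So $F$ minus the first entry of the minimum is at most $(1-\theta)^2$. Likewise, $F$ minus the second entry is at most
$$1-2\sqrt c\,\theta+\theta^2-(1-c)y\le(1-\theta)^2,$$
because $\theta_0\le(1+\sqrt c)/2$.

Integrate over $\xi\in[0,\lambda]$, and use $F\le1$ and $\tilde s_j\ge0$ on $[\lambda,\Lambda]$. The first bracket in (7) is then at most
$$e^{-\Lambda}\big[\lambda(1-\theta_0+\theta_0^2/3)+\Lambda-\lambda\big].$$
There are three cases.

[1] $\Lambda\le0.648$: Here $\Lambda=5\theta_0^2/4$ and $1-\theta_0+\theta_0^2/3\le e^{-\theta_0}$. The bound is at most $\frac54\theta_0^2\exp(-\theta_0-\frac54\theta_0^2)$. This is maximized at $\theta_0=(\sqrt{21}-1)/5$, where it is less than $0.166$.

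[2] $0.648\le\Lambda\le3/2$: The bound is $0.4528\,\Lambda e^{-\Lambda}\le0.4528/e<1/6$.

[3] $\Lambda\ge3/2$: The bound is $(\Lambda-0.8208)e^{-\Lambda}\le e^{-1.8208}<1/6$. *Q.E.D.*

**Proof of Lemma 4:** Let $B=\{j:q_j>D\}$ and $\hat q_j=\min\{q_j,D\}$. Put $\hat\sigma=\sum_j(\hat q_j-z_j)=\sum_j\hat q_j-D$. Define $\hat S$ and $\hat K$ like $S$ and $K$, with $\hat q_j$ in place of $q_j$. Then
$$L=\mathbb E(D-\hat S)^+,\qquad K=\hat K+\sum_{j\in B}(q_j-D)F_j.$$

Every $j$ has $\omega_j\ge cD$, since $v_j\ge r_j$ and $r_j\le D$.

If $j\in B$, then $L(r_j)=0$, so (2) forces $r_j=D$. She can secure $q_j-D$ units by bidding zero. Hence $q_j(v_j-D)\ge v_j(q_j-D)$, which gives $v_j\ge q_j$ and $\omega_j\ge cq_j$.

Since $z_j\le\hat q_j$, the second bracket in (7) is therefore at most $T_1+T_2$, where
$$T_1=\int_0^D\hat K\,db-cD\hat\sigma,\qquad T_2=\sum_{j\in B}(q_j-D)(f_j-cq_j),\qquad f_j=\int_0^DF_j\,db.$$

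*Bound on $T_1$.* Since $\hat K\le\hat\sigma$, we have $T_1\le\int_0^{(1-c)D}\hat K\,db$.

For numbers $d_j\in[0,1]$, we have $(1-\sum d_j)^+\le\prod(1-d_j)$. Independence then gives
$$\frac LD\le\prod_j\Big(1-\frac{\hat q_jF_j}D\Big)\le e^{-\mathbb E\hat S/D}.$$
Using $t\le L\le D$, we obtain
$$\hat K=\mathbb E\hat S-D+L\le D\ln\frac DL-D+L\le D\ln\frac Dt-D+t=:\psi(b).$$
Now $\psi(0)=0$. Since $(1-b)^2\ge4u(D-b)$,
$$\psi'(b)=\frac{u^2b}{(D-b)(1-b)^2}\le\frac{ub}{4(D-b)^2}.$$
Integrating by parts, substituting $y=1-b/D$, and using $uD\le1/4$,
$$T_1\le\frac{uD}4\int_c^1\frac{(y-c)(1-y)}{y^2}\,dy=\frac{uD}4\cdot\frac{6\ln5-8}5<\frac1{48}.$$

*Bound on $T_2$.* Let $J=\{j\in B:f_j>cD\}$ and $n=|J|$. Maximizing each term over $q_j\ge D$ gives
$$T_2\le\frac1{4c}\sum_{j\in J}(f_j-cD)^2\le\frac1{4c}\Big(\sum_{j\in J}(f_j-cD)\Big)^2.$$
We may assume $n\ge1$. Put $\ell=t/D$, so that $\ell\ge1-b/D$.

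Since $t\le L\le D\prod_{j\in J}(1-F_j)$, the inequality of means gives $\sum_{j\in J}F_j\le n(1-\ell^{1/n})$. The function $n(1-\ell^{1/n})-(1-\ell)$ is nonincreasing in $\ell$. Replacing $\ell$ by $1-b/D$ shows that its integral over $[0,D]$ is at most
$$\frac{D(n-1)}{2(n+1)}\le cD(n-1).$$
Hence
$$\sum_{j\in J}(f_j-cD)\le\int_0^D(1-\ell)\,db-cD=\frac uD(\Lambda-D)-cD=\frac{3D}{10}-\sum_{k\ge2}\frac{D^k}{k(k+1)}.$$
The last expression is at most
$$g(D)=\frac{3D}{10}-\frac{D^2}6-\frac{D^3}{12}-\frac{D^4}{20}.$$
We have $g(1/2)<0.095$, $0<g'(1/2)<0.046$ and $g''\le-1/3$. So $g<0.095+\frac32(0.046)^2<1/10$ on $[0,1]$.

Thus $T_2\le1/80$, and $T_1+T_2\le\frac1{48}+\frac1{80}=\frac1{30}$. *Q.E.D.*
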